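# THE COST OF CERTIFYING WORST-CASE FAIRNESS FOR CONTINUOUS SENSITIVE ATTRIBUTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The supremum integral probability metric (supIPM) is the largest disparity that a class of prediction heads can produce at any value of a continuous sensitive attribute. Local search bounds this supremum from below, whereas a fairness guarantee needs a bound from above. We determine the cost of such a certificate, up to a polynomial, for representations in the unit ball of $\mathbb R^d$ and a scalar attribute with density bounded below and Lipschitz conditional laws. The heads depend on $m$ unknown directions. They are either $\beta$-Hölder, or arbitrary bounded functions applied after Gaussian noise of size $\sigma\le1$. At a small tolerance $\rho$, each class has an explicit critical frequency $\omega$. Certification takes $\rho^{-\Theta(1)}(1+\omega/m)^{\Theta(m)}$ samples, but costs $\rho^{-\Theta(1)}(1+\omega/d)^{\Theta(d)}$ in the statistical query (SQ) model. A concave random-feature adversary attains the latter bound, also in running time up to a factor $d$. For a single ReLU neuron, the SQ cost is $\rho^{-\Theta(d)}$ when $d\le\rho^{-1/2}$, although $\rho^{-O(1)}$ samples suffice. For $m=1$ and large $d$, the lower bounds extend to all algorithms if continuous LWE is exponentially hard.

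## 1 INTRODUCTION

Fair representation learning (FRL) releases a representation on which other parties build their own prediction models (Zemel et al., 2013). Since these models are unknown in advance, the guarantee must cover a whole class of prediction heads.

For a continuous sensitive attribute, Kong et al. (2025) control an average of integral probability metrics (IPMs) over the sensitive values. Anonymous (2026) replaces the average by a supremum, called supIPM, and uses the single-neuron discriminators of Park et al. (2026). That choice has two motivations: the empirical supIPM converges at a rate whose exponent is free of the dimension, and the maximization has finitely many parameters. The resulting guarantee, however, involves the global maximum, while the algorithm performs a local search. The cost of actually establishing the guarantee is left open.

Existing certificates against all heads restrict the encoder (Jovanović et al., 2023) or add noise (Gitiaux & Rangwala, 2021). On the negative side, auditing a classifier over subgroups is equivalent to weak agnostic learning (Kearns et al., 2018) and is cryptographically hard for halfspace subgroups (Hsu et al., 2024). These results do not determine how much is saved by restricting the downstream heads.

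We answer this question for two families of heads, which range from functions of one direction to functions of the whole representation. The sample size is governed by the width of the head, whereas the SQ cost is governed by the dimension of the representation.

**Contributions.**

- We construct a certificate by concave maximization and prove a matching SQ lower bound, jointly in the dimension, width, noise level and tolerance (Theorem 1).
- We determine the sample complexity. It is given by the same formula with $m$ in place of $d$, and can be exponentially smaller (Theorem 2).
- We show that ReLU discriminators suffer a curse of dimension in the SQ model (Theorem 3). We extend the high-dimensional bounds for width one to all algorithms under a cryptographic assumption (Theorem 4).
- We prove an SQ lower bound for learners that may modify the representation, even using the sensitive attribute. Gaussian noise attains it unless the tolerance is very small (Theorem 5).

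For the noiseless ReLU class in very high dimension, our bounds do not match. The logarithm of the SQ cost lies between orders $\rho^{-2/3}$ and $\rho^{-1}$.

## 2 PRELIMINARIES

### 2.1 supIPM and ReLU-IPM

Let $Z$ be the output of a trained encoder, with values in the unit ball $\mathbb B^d$, and let $S\in[0,1]$ be the sensitive attribute. Samples of $(Z,S)$ are independent of the training data, so no condition on the encoder class is needed. We write $P_s$ for the law of $Z$ given $S=s$, $P_Z$ for its marginal law, and $Pf=\int f\,dP$. For a class $\mathcal F$ of heads, let

$$\mathrm{IPM}_{\mathcal F}(P,Q):=\sup_{f\in\mathcal F}|Pf-Qf|,\qquad \Delta(\mathcal F):=\sup_{s\in[0,1]}\mathrm{IPM}_{\mathcal F}(P_s,P_Z).$$

Thus $\Delta(\mathcal F)$ is the supIPM. The ReLU class is

$$\mathcal V_{\rm R}:=\{z\mapsto(\theta^\top z+b)_+:\ \|\theta\|=1,\ |b|\le1\}.$$

### 2.2 Statistical queries and continuous LWE

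An SQ algorithm (Kearns, 1998) of *cost* $T$ is a randomized algorithm that asks adaptively for at most $T$ expectations $\mathbb E\,q(Z,S)$ with $|q|\le1$. Each answer may have an adversarial error of at most $1/T$. Computation between queries is unrestricted. The model includes gradient methods that tolerate small errors in their gradients (Feldman et al., 2017).

Continuous learning with errors (CLWE) was introduced by Bruna et al. (2021). In the problem $\mathrm{CLWE}_p$, one observes independent copies of $(X,Y)$ with $X\sim N(0,I_p/2\pi)$. The task is to decide whether $Y$ is uniform on $[0,1)$ and independent of $X$, or

$$Y=2\sqrt p\,\theta^\top X+e \pmod 1,\qquad e\sim N(0,1/8\pi),$$

for a hidden uniformly random unit vector $\theta$. Bruna et al. give a quantum reduction to this problem from worst-case lattice problems. *Exponential hardness* is the assumption that solving it with probability $2/3$ takes time $2^{\Omega(p)}$.

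Our arguments build on ideas from learning theory. Kernel relaxations of a single neuron are due to Shalev-Shwartz et al. (2011) and Goel et al. (2017). The bound $e^{O(1/\rho)}$ for one Lipschitz direction is essentially theirs. Chandrasekaran et al. (2024) give learning algorithms for Gaussian-smoothed functions of a few directions. Hidden-direction and periodic lower bounds appear in Diakonikolas et al. (2017), Shamir (2018) and Niles-Weed & Rigollet (2022), and Diakonikolas et al. (2023) apply CLWE to ReLU regression. What is new here, to our knowledge, is the matching dependence on width, noise and dimension.

## 3 CERTIFYING supIPM

### 3.1 Certificates

Let $\mathcal M$ be the class of all measurable heads with values in $[-1,1]$. A *$\rho$-certificate for $\mathcal F$* is an algorithm whose output $\widehat U$ satisfies

$$\Delta(\mathcal F)\ \le\ \widehat U\ \le\ \Delta(\mathcal M)+\rho \tag{1}$$

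with probability at least $2/3$, for every law satisfying Assumptions 1–2 of Appendix A.1. Taking the median of repeated runs increases the confidence.

The first inequality is the fairness guarantee. The second requires that a nearly fair representation be recognized. Our lower bounds use the second inequality only when $Z$ and $S$ are exactly independent.

We write $\mathsf Q(\mathcal F,\rho)$ for the least SQ cost of a $\rho$-certificate. We write $\mathsf N(\mathcal F,\rho)$ for the least sample size when computation is unrestricted.

### 3.2 Choice of the head class

Fix $1\le m\le d$, and let $V$ range over the $m\times d$ matrices with orthonormal rows. The class

$$\mathcal M_m:=\{z\mapsto g(Vz):\ g\text{ measurable},\ |g|\le1\}$$

contains every network with outputs in $[-1,1]$ whose first layer has width $m$. Its depth, weights and activations are unrestricted. We study the two classes

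$$\mathcal H_{m,\beta}:=\{z\mapsto g(Vz):\|g\|_\beta\le1\},\qquad \mathcal N_{m,\sigma}:=\{z\mapsto\mathbb E f(z+\sigma W):f\in\mathcal M_m\},$$

where $\beta>0$, $0<\sigma\le1$ and $W\sim N(0,I_d)$.

Here $\ell$ is the largest integer below $\beta$. The condition $\|g\|_\beta\le1$ means that, for every unit vector $u$, the derivatives $\partial_u^jg$ with $0\le j\le\ell$ are bounded by one on $\mathbb R^m$, and $\partial_u^\ell g$ is $(\beta-\ell)$-Hölder with constant one. The quantity $\Delta(\mathcal N_{m,\sigma})$ is the worst-case violation of the noisy release $Z+\sigma W$ over $\mathcal M_m$, including hard decisions.

With $m_\sigma:=\min\{m,\sigma^{-2}\}$, define the *critical frequency* $\omega$ and the exponents $\kappa_p$ by

$$\omega:=\begin{cases}m\rho^{-1/\beta},&\mathcal F=\mathcal H_{m,\beta},\\[2pt] \sigma^{-1}\sqrt{m_\sigma+\log(1/\rho)},&\mathcal F=\mathcal N_{m,\sigma},\end{cases}\qquad \kappa_p:=\log\frac1\rho+p\log\Big(1+\frac\omega p\Big). \tag{2}$$

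### 3.3 A concave adversary

Put $\epsilon:=\rho/16$, and lift $z$ to the unit sphere by $\tilde z:=(z,\sqrt{1-\|z\|^2})$. The algorithm uses the Lipschitz constant $L$ of Assumption 2 and two parameters $\lambda$ and $B$ specified in Lemma 8.

**Algorithm 1.**

1. Draw $D=\lceil(32B/\epsilon)^2\rceil$ independent vectors $\zeta_l\sim N(0,\lambda I_{d+1})$, and set
$$\Phi(z):=D^{-1/2}\big(\cos\zeta_l^\top\tilde z,\ \sin\zeta_l^\top\tilde z\big)_{l\le D}.$$
2. Divide $[0,1]$ into $J=\lceil L/\epsilon\rceil$ equal intervals $I_j$. Let $P_{I_j}$ be the law of $Z$ given $S\in I_j$.
3. For each $j$, use projected supergradient ascent to maximize
$$\Psi_j(w):=P_{I_j}\min\{w^\top\Phi,1\}+P_Z\min\{-w^\top\Phi,1\}$$
over $\|w\|\le4B$, to accuracy $\epsilon$. Let $\widehat\Psi_j$ estimate the attained value to accuracy $\epsilon$.
4. Return $\widehat U:=\max_j\widehat\Psi_j+7\epsilon$.

Each $\Psi_j$ is concave, so its global maximum can be approximated with a guarantee.

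## 4 THEORETICAL ANALYSIS

We impose two conditions, stated in Appendix A.1. Assumption 1 bounds the density of $S$ below by $c_S$. Assumption 2 makes $s\mapsto P_s$ Lipschitz in total variation. The positive constants $c$, $C$ and $\rho_0$ depend only on $c_S$, $L$ and, where relevant, $\beta$. Throughout, $0<\rho\le\rho_0$.

**Theorem 1 (Cost of certification).** *Let $\mathcal F$ be $\mathcal H_{m,\beta}$ or $\mathcal N_{m,\sigma}$. Then*

$$c\,\kappa_d\ \le\ \log\mathsf Q(\mathcal F,\rho)\ \le\ C\kappa_d.$$

*Algorithm 1 attains the upper bound. When run on independent samples, it is a $\rho$-certificate that uses at most $e^{C\kappa_d}$ samples and $d\,e^{C\kappa_d}$ arithmetic operations.*

**Theorem 2 (Sample complexity).** *For the same classes,*

$$c\,\kappa_m\ \le\ \log\mathsf N(\mathcal F,\rho)\ \le\ C\kappa_m.$$

Table 1 compares the two results in high dimension. In its second row, the exponent $\sqrt m/\sigma$ is the geometric mean of the width $m$ and the exponent $\sigma^{-2}$ for unrestricted heads.

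Table 1: Orders of the exponents when $d\ge\omega$.

| Heads | $\log\mathsf N$ | $\log\mathsf Q$ |
|---|---|---|
| Hölder, width $m$ | $m\log(1/\rho)$ | $m\rho^{-1/\beta}$ |
| Noisy, $\log(1/\rho)\le m\le\sigma^{-2}$ | $m\log\big(1+\frac1{\sigma\sqrt m}\big)$ | $\sqrt m/\sigma$ |
| Noisy, $m=d$ | $\sigma^{-2}+\log(1/\rho)$ | $\sigma^{-2}+\log(1/\rho)$ |

**Remark 1 (One direction and all heads).** *By Theorem 1, a noisy release can be certified at SQ cost $\rho^{-O(1)}$ in every dimension if and only if $\sigma\gtrsim1/\sqrt{\log(1/\rho)}$. This noise level is the same for heads of width one as for all measurable heads.*

We next turn to the discriminators used by Anonymous (2026).

**Theorem 3 (A single ReLU neuron).** *We have $\log\mathsf N(\mathcal V_{\rm R},\rho)\asymp\log(1/\rho)$, whereas*

$$c\,d\log\Big(1+\frac{\rho^{-2/3}}d\Big)\ \le\ \log\mathsf Q(\mathcal V_{\rm R},\rho)\ \le\ C\,d\log\Big(1+\frac{\rho^{-1}}d\Big).$$

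*In particular, $\mathsf Q(\mathcal V_{\rm R},\rho)=\rho^{-\Theta(d)}$ whenever $d\le\rho^{-1/2}$.*

For fixed $d$, the best tolerance that can be certified at SQ cost $T$ is therefore $T^{-\Theta(1/d)}$. Exhaustive search over a grid of neurons is optimal up to a polynomial.

An SQ lower bound does not constrain every algorithm. The next result does, under an assumption. Let $\omega_1$ equal $\rho^{-1/\beta}$ for $\mathcal H_{m,\beta}$, $\sigma^{-1}\sqrt{\log(1/\rho)}$ for $\mathcal N_{m,\sigma}$, and $\rho^{-2/3}$ for $\mathcal V_{\rm R}$.

**Theorem 4 (Reduction from CLWE).** *Let $C\le p\le\min\{d,c\,\omega_1\}$. A $\rho$-certificate for any of the three classes that uses $n$ samples solves $\mathrm{CLWE}_p$ with probability at least $2/3$. In expectation, the reduction uses at most $2n$ samples and $O(nd)$ further operations.*

Under exponential hardness, every certificate thus takes time $2^{\Omega(\min\{d,\omega_1\})}$, up to factors polynomial in $d$. Together with Theorem 2, this matches Theorem 1 for $m=1$ and $d\ge\omega$.

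Finally, a learner might avoid an expensive audit by changing the representation. A *$(\sigma,\rho)$-repair* either declines or returns a Markov kernel from $(Z,S)$ to a new representation $Z'\in\mathbb R^d$. For every law satisfying Assumptions 1–2, each of the following must hold with probability at least $0.9$.

- The repair declines, or the supIPM of $Z'$ over $\mathcal M_m$ is at most $\rho$.
- If $Z$ is independent of $S$, the repair returns a kernel with $\sup_{\|\theta\|=1}\mathbb E\{\theta^\top(Z'-Z)\}^2\le\sigma^2$.

**Theorem 5 (Cost of repair).** *Let $\omega_0:=\sqrt{m_\sigma}/\sigma$. Every $(\sigma,\rho)$-repair of SQ cost $T$ satisfies*

$$\log T\ge c\,d\log(1+\omega_0/d)-C.$$

*If $\log(1/\rho)\le m_\sigma$, then Gaussian noise combined with Algorithm 1 gives a repair with $\log T\le C\,d\log(1+\omega_0/d)$.*

## 5 CONCLUSION

We determined, up to a polynomial, the sample complexity and the SQ cost of certifying worst-case fairness for Hölder heads and noisy heads of every width. Restricting the heads can save exponentially more in samples than in SQ cost, and a concave adversary attains the optimal cost. Two questions remain open: the exact high-dimensional exponent for the noiseless ReLU class, and a cryptographic lower bound with the sharp dependence on $m$.

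## APPENDIX

## A PROOFS OF THE MAIN RESULTS

### A.1 Assumptions

Fix $0<c_S\le1/2$ and $L\ge2$.

**Assumption 1 (Positive density).** *$S$ has a density bounded below by $c_S$ on $[0,1]$.*

**Assumption 2 (Lipschitz conditional laws).** *$|P_sf-P_{s'}f|\le L|s-s'|$ for all $f\in\mathcal M$ and $s,s'\in[0,1]$.*

For suitable constants, both follow from Assumptions 1–2 of Anonymous (2026), whatever the encoder.

### A.2 Notation and auxiliary inequalities

The constants $c$ and $C$ may change between occurrences, while numbered constants are fixed and absolute. We use the unitary Fourier transform. A function has *bandwidth* $R$ if its distributional Fourier transform is supported in the ball of radius $R$.

Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I)$, and let $v_p$ be the volume of $\mathbb B^p$. For $W\sim N(0,I_p)$, we use the standard bounds

$$(4/p)^{p/2}\le v_p\le(2\pi e/p)^{p/2},\qquad \mathbb P(\|W\|>\sqrt p+t)\le e^{-t^2/2}. \tag{3}$$

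The function $\Gamma(x):=d\log(1+x/d)$ is concave and subadditive, and

$$\min\{d,x\}\log2\le\Gamma(x)\le x.$$

We call $\mathcal F=\mathcal N_{m,\sigma}$ with $m>\sigma^{-2}$ the *wide case*. In that case $\sigma^{-2}\le\omega\le\sigma^{-2}+\log(1/\rho)$. In every other case $m\le\omega$.

The Conway–Thompson theorem (Milnor & Husemoller, 1973, Chapter II, Theorem 9.5) gives a constant $c_1\in(0,1]$ with the following property. For every $k$, there is a self-dual lattice $\Lambda\subset\mathbb R^k$, hence of covolume one, whose nonzero vectors have length at least $c_1\sqrt k$. For $k=1$ it is $\mathbb Z$.

For laws $\mu$ and $\nu$ on $\mathbb B^d$, let $P[\mu,\nu]$ be the law with $S$ uniform and $P_s=(1-s)\mu+s\nu$. It satisfies Assumptions 1–2, and

$$\Delta(\mathcal F)=\tfrac12\mathrm{IPM}_{\mathcal F}(\mu,\nu). \tag{4}$$

Under $P[\mu,\mu]$, the variables $Z$ and $S$ are independent. By (1), the event $\{\widehat U\le\rho\}$ has probability at least $2/3$ under independence, and at most $1/3$ when $\Delta(\mathcal F)>\rho$.

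### A.3 Auxiliary lemmas

**Lemma 6.** *For $p\ge1$, $\sigma>0$ and $0<\eta\le1/2$, there is a probability density $\phi$ on $\mathbb R^p$ of bandwidth $C\sigma^{-1}\sqrt{p+\log(1/\eta)}$ with $\|\phi-\gamma_\sigma\|_1\le\eta$.*

*Proof.* Let $h=\sqrt{\gamma_\sigma}$. Then $|\hat h|^2$ is the density of $N(0,I/4\sigma^2)$. Restrict $\hat h$ to the ball of radius $(\sqrt p+t)/(2\sigma)$, invert the transform, and normalize in $L_2$. This gives a real function $h_1$ with $\|h-h_1\|_2\le2e^{-t^2/4}$, by (3). Hence $\phi=h_1^2$ has bandwidth $(\sqrt p+t)/\sigma$, and

$$\|\phi-\gamma_\sigma\|_1\le\|h-h_1\|_2\,\|h+h_1\|_2\le4e^{-t^2/4}.$$

Take $t=2\sqrt{\log(4/\eta)}$. □

Every head in $\mathcal H_{m,\beta}$ or $\mathcal N_{m,\sigma}$ has the form $g_0(Vz)$, with $g_0=g$ or $g_0=g*\gamma_\sigma$ respectively. The Hölder part of the next lemma is a Jackson-type argument; compare Newman & Shapiro (1964).

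**Lemma 7 (Band-limited approximation).** *Exclude the wide case. Let $p\ge m$, and let $U$ be an $m\times p$ matrix with orthonormal rows. There is a continuous function $G$ on $\mathbb R^p$, of bandwidth $R_p:=C\{\omega+p+\log(1/\rho)\}$, such that*

$$\sup_{y\in\mathbb B^p}|G(y)-g_0(Uy)|\le\epsilon,\qquad \|G\|_2^2\le A^2\,2^pv_p,$$

*where $A$ depends only on $\beta$.*

*Proof. Step 1: smoothing.* We find $F$ on $\mathbb R^m$ of bandwidth $C\omega$ with $|F|\le A$ and $|F-g_0|\le\epsilon/2$. For a noisy head, take $F=g*\phi$, with $\phi$ from Lemma 6 and $\eta=\epsilon/2$.

For a Hölder head, fix a probability density on $\mathbb R$ of bandwidth one with all moments finite. The normalized square of the inverse transform of a smooth even bump on $[-1/2,1/2]$ is such a density. Let $X$ have $m$ independent coordinates with this density, each multiplied by $\sqrt m/R$. The density of $X$ has bandwidth $R$, and Jensen's inequality gives $\mathbb E\|X\|^\beta\le C(m/R)^\beta$. Set

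$$F(y):=\sum_{j=1}^{\ell+1}(-1)^{j+1}\binom{\ell+1}{j}\mathbb E\,g(y+jX).$$

This function has bandwidth $R$ and is bounded by $2^{\ell+1}$. Up to sign, $F-g$ is an expected difference of order $\ell+1$, which annihilates the Taylor polynomial of degree $\ell$. Therefore $|F-g|\le C(m/R)^\beta$, and we take $R=C\omega$.

*Step 2: localization.* Apply Lemma 6 in $\mathbb R^p$ with $\eta=\epsilon/(4A)$ and noise level $\{\sqrt p+\sqrt{2\log(1/\eta)}\}^{-1}$. The resulting density $\phi$ has bandwidth $C\{p+\log(1/\rho)\}$. By (3), its mass outside $\mathbb B^p$ is at most $2\eta$.

The function $\chi=1_{2\mathbb B^p}*\phi$ takes values in $[0,1]$, is at least $1-2\eta$ on $\mathbb B^p$, and has integral $2^pv_p$. Bandwidths add under multiplication, so $G=(F\circ U)\chi$ has the required properties. □

For $p=m$ and $U=I$, the Cauchy–Schwarz inequality and (3) give

$$(2\pi)^{-m/2}\|\hat G\|_1\le A\big(v_m^2R_m^m/\pi^m\big)^{1/2}\le A(2eR_m/m)^{m/2}\le Ae^{R_m}. \tag{5}$$

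**Lemma 8 (One feature distribution for all heads).** *Let $\mathcal F$ be $\mathcal H_{m,\beta}$ or $\mathcal N_{m,\sigma}$. There are $\lambda>0$ and $1\le B\le e^{C\kappa_d}$ with the following property for $\zeta\sim N(0,\lambda I_{d+1})$. Every $f\in\mathcal F$ admits a complex function $a$ such that*

$$\mathbb E|a(\zeta)|^2\le B^2,\qquad \sup_{z\in\mathbb B^d}\big|f(z)-\mathbb E[a(\zeta)e^{i\zeta^\top\tilde z}]\big|\le\epsilon.$$

*Proof. (i) The wide case.* Take $\lambda=\sigma^{-2}$ and $B=e^{\lambda/2}$. Then $\log B\le C\kappa_d$, because $\lambda\le\min\{d,\omega\}$.

For $W\sim N(0,I_{d+1})$, let $\psi_z=\exp(W^\top\tilde z/\sigma-\lambda/2)$. Shifting the Gaussian shows that $f(z)=\mathbb E[H(W)\psi_z]$ for a function $H$ with $|H|\le1$. Moreover,

$$\mathbb E\,\psi_z\psi_{z'}=e^{\lambda\tilde z^\top\tilde z'}=B^2\,\mathbb E\,e^{i\zeta^\top(\tilde z-\tilde z')}.$$

Every finite complex linear combination therefore satisfies

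$$\Big|\sum_jb_jf(z_j)\Big|^2\le B^2\,\mathbb E\Big|\sum_jb_je^{i\zeta^\top\tilde z_j}\Big|^2.$$

The Riesz representation theorem gives $a$, with zero approximation error.

*(ii) Outside the wide case, with $\omega\le d$.* Take $G$ from Lemma 7 with $p=m$ and $U=I$, and let $\lambda=R_m$. Since $\|\tilde z\|=1$, every $\xi\in\mathbb R^{d+1}$ satisfies

$$e^{i\xi^\top\tilde z}=\mathbb E[a_\xi(\zeta)e^{i\zeta^\top\tilde z}],\qquad a_\xi(\zeta):=\exp\Big(\frac\lambda2+\frac{\zeta^\top\xi}\lambda-\frac{\|\xi\|^2}{2\lambda}\Big).$$

The $L_2$ norm of $a_\xi$ is $\exp\{\lambda/2+\|\xi\|^2/(2\lambda)\}$, which is at most $e^{R_m}$ when $\|\xi\|\le R_m$. Insert this identity into the Fourier inversion formula for $G(Vz)$. By (5), we may take $B=Ae^{2R_m}$. Since $m\le\omega\le d$, we have $R_m\le C\kappa_d$.

*(iii) Outside the wide case, with $\omega>d$.* Take $G$ from Lemma 7 with $p=d+1$ and $U=(V,0)$. Let $\lambda=R_p^2/p$ and $a=(2\pi)^{-p/2}\hat G/\gamma_{\sqrt\lambda}$. On the support of $\hat G$, we have $\gamma_{\sqrt\lambda}\ge(2\pi e\lambda)^{-p/2}$. Hence

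$$\mathbb E|a|^2\le(2\pi)^{-p}(2\pi e\lambda)^{p/2}A^22^pv_p\le A^2(2eR_p/p)^p=:B^2.$$

The inequalities $\log(1+x+y)\le\log(1+x)+y$ and $d\log2\le\kappa_d$ give $\log B\le C\kappa_d$. □

**Lemma 9 (Unfair heads).** *Let $\mu$ and $\nu$ be laws on $\mathbb B^d$.*

*(i) Let $k\le m$ and $0<h\le1$. Let $\mathcal Y\subset\mathbb R^k$ be $5h$-separated, and let $V$ have $k$ orthonormal rows. Let $E$ and $E^+$ be the sets of $z\in\mathbb R^d$ with $\operatorname{dist}(Vz,\mathcal Y)$ at most $h$ and at most $2h$, respectively. If $\nu(E)=1$ and $\mu(E^+)\le1/4$, then*

$$\mathrm{IPM}_{\mathcal H_{m,\beta}}(\mu,\nu)\ge ch^\beta.$$

*If also $h\ge10\sigma\sqrt k$, then $\mathrm{IPM}_{\mathcal N_{m,\sigma}}(\mu,\nu)\ge1/2$.*

*(ii) Let $\varphi(z)=\cos(\xi\,\theta^\top z+u)$, where $\|\theta\|=1$ and $\xi\ge\sqrt p\ge1$. Suppose, for some $K\ge1$, that $|\nu\varphi-\mu\varphi|\ge1/K$ and that $(\theta^\top z)^2$ has mean at most $K/p$ under both laws. Then the IPMs for $\mathcal H_{m,\beta}$, $\mathcal N_{m,\sigma}$ and $\mathcal V_{\rm R}$ are at least*

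$$c_K\,\xi^{-\beta},\qquad c_K\,e^{-\sigma^2\xi^2/2},\qquad c_K\sqrt p/\xi^2,$$

*respectively, where $c_K>0$ depends only on $K$ and $\beta$.*

*(iii) For each of the three classes, both $\mathsf Q$ and $\mathsf N$ are at least $c/\rho$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

(i) Take

$$g(y)=ch^\beta\sum_{y'\in\mathcal Y}\chi(\|y-y'\|^2/h^2).$$

The summands have disjoint supports. Their derivatives of order $j\le\ell+1$ along any unit vectors are at most $Ch^{-j}$, independently of $k$. Thus $\|g\|_\beta\le1$ for small $c$. The means of $g(Vz)$ under $\nu$ and $\mu$ differ by at least $\frac34ch^\beta$.

For the noisy class, let $g$ be the indicator of the $3h/2$-neighborhood of $\mathcal Y$. Markov's inequality gives $\mathbb P(\|\sigma VW\|>h/2)\le0.04$. The smoothed head is therefore at least $0.96$ on $E$ and at most $0.04$ outside $E^+$. Its means differ by at least $0.96-0.25-0.04>1/2$.

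(ii) The first two bounds use the heads $c\xi^{-\beta}\varphi$ and $e^{-\sigma^2\xi^2/2}\varphi$. For the third, set $r=2K/\sqrt p$ and $F(y)=\cos(\xi y+u)\chi(y/r)$. Each law gives mass at most $1/(4K)$ to $\{|\theta^\top z|>r\}$, so the means of $F(\theta^\top z)$ differ by at least $1/(2K)$. Also,

$$F(y)=\int F''(b)(y-b)_+\,db,\qquad \|F''\|_1\le Cr(\xi+1/r)^2\le CK\xi^2/\sqrt p.$$

On $[-1,1]$, the function $(y-b)_+$ vanishes if $b>1$, and differs from $(y+1)_+$ by a constant if $b<-1$. Hence $1/(2K)\le\|F''\|_1\,\mathrm{IPM}_{\mathcal V_{\rm R}}(\mu,\nu)$.

(iii) Each class contains a head with $f(e_1)-f(-e_1)\ge c$. Let $\mu$ be the point mass at $-e_1$, and obtain $\nu$ by moving mass $\eta=C\rho$ to $e_1$. Then $P[\mu,\nu]$ has $\Delta(\mathcal F)>\rho$ and is within total variation $\eta/2$ of $P[\mu,\mu]$. Distinguishing the two laws requires query error below $\eta$, or at least $c/\eta$ samples. □

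**The hidden lattice.** Put $C_1=50\pi/c_1$. Given $1\le k\le d$ and a frequency $\Omega\ge eC_1k$, set

$$p:=\min\Big\{d,\Big\lfloor\frac{\Omega}{eC_1}\Big\rfloor\Big\}\ge k,\qquad \delta:=\Big(\frac{C_1p}\Omega\Big)^p,\qquad b:=\frac\Omega{2\pi c_1\sqrt k}.$$

If $p=d$, then $\Omega/(C_1d)\ge e$. Otherwise $p\ge\Omega/(2eC_1)$. In both cases,

$$\log(1/\delta)\ge c\,\Gamma(\Omega). \tag{6}$$

Let $\mu$ be uniform on $\mathbb B^p\subset\mathbb B^d$. Draw the following independently:

- a uniformly random $k\times p$ matrix $V$ with orthonormal rows, padded with zero columns;
- a scale $t\in[1,2]$ with density proportional to $t^{p-1}$;
- a uniform shift $u\in\mathbb R^k/\Lambda$.

Define $\mathcal Y=(\Lambda+u)/(tb)$ and $h=c_1\sqrt k/(200\,tb)$. Then $\mathcal Y$ is $200h$-separated. With $c_2=\pi c_1^2/200$,

$$c_2k/\Omega\le h\le1. \tag{7}$$

Let $E$ and $E^+$ be as in Lemma 9(i). Let $\nu=\mu(\cdot\mid E)$, with $\nu=\mu$ if $\mu(E)=0$. For every fixed $z$, $V$ and $t$,

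$$\alpha:=\mathbb P_u(z\in E)=v_k\Big(\frac{c_1\sqrt k}{200}\Big)^k\ge\Big(\frac{c_1}{100}\Big)^k,\qquad \mathbb P_u(z\in E^+)\le\frac1{50}. \tag{8}$$

The last bound holds because the balls of radius $100h$ around $\mathcal Y$ have disjoint interiors. When $k=1$, we also put $\varphi(z)=\cos2\pi(tbVz-u)$. This function exceeds $0.99$ on $E$, and its frequency lies in $[\Omega,2\Omega/c_1]$.

**Lemma 10 (Queries do not reveal the lattice).**

*(i) Consider an SQ algorithm of cost $T$. There are valid oracles for the laws $P[\mu,\nu]$ under which its run coincides with its run on exact answers for $P[\mu,\mu]$, except with probability at most $32T^3\delta$. The probability is over $(V,t,u)$ and the algorithm's coins.*

*(ii) We have $\mathbb P\{\mu(E)<\alpha/2\}\le4\delta$ and $\mathbb P\{\mu(E^+)>1/4\}\le0.08$. If $k=1$, then also $\mathbb P\{\mu\varphi>1/2\}\le4\delta$.*

*Proof.* Fix $q:\mathbb B^p\to[-1,1]$, and let $r(q):=\mu(q1_E)/\alpha-\mu q$. The function $1_E/\alpha-1$ is a $\Lambda$-periodic function of $tbVz-u$ with mean zero. Its Fourier coefficients $a_v$, indexed by $v\in\Lambda\setminus\{0\}$, satisfy $\sum_v|a_v|^2\le1/\alpha$. Parseval's identity in $u$ gives

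$$\mathbb E_u\,r(q)^2=\sum_{v\ne0}|a_v|^2\,\big|\mu(q\,e^{i\xi_v^\top z})\big|^2,\qquad \xi_v:=2\pi tb\,V^\top v.$$

Each $\xi_v$ is uniform on an annulus in $\mathbb R^p$ with radii $R$ and $2R$, where $R\ge\Omega$. Its density is therefore at most $1/(v_p\Omega^p)$. By Plancherel's theorem and (3),

$$\mathbb E\big|\mu(q\,e^{i\xi_v^\top z})\big|^2\le\frac{(2\pi)^p}{v_p^2\,\Omega^p}\le\Big(\frac{\pi p}{2\Omega}\Big)^p. \tag{9}$$

Using (8) and $k\le p$, we conclude that $\mathbb E\,r(q)^2\le\delta$. Part (ii) follows from this bound with $q=1$, from (8) and from (9), by Markov's inequality.

For (i), fix the coins, and let $q_1,\dots,q_T$ be the queries made on exact answers for $P[\mu,\mu]$. These queries do not depend on $(V,t,u)$. Put $\bar q_j(z)=\int_0^1s\,q_j(z,s)\,ds$. The expectations of $q_j$ under the two laws differ by

$$\nu\bar q_j-\mu\bar q_j=\frac{r(\bar q_j)-r(1)\,\mu\bar q_j}{1+r(1)}.$$

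This is at most $1/T$ in absolute value if $|r(1)|$ and $|r(\bar q_j)|$ are at most $1/(4T)$. By Chebyshev's inequality, all these conditions hold except with probability $16T^2(T+1)\delta\le32T^3\delta$. The oracle returns the answer for $P[\mu,\mu]$ whenever it is valid, and the true expectation otherwise. □

Call $(V,t,u)$ *good* if none of the exceptional events in Lemma 10(ii) occurs. Suppose that every good choice has $\Delta(\mathcal F)>\rho$. Comparing the probabilities of $\{\widehat U\le\rho\}$ in the two runs gives

$$\tfrac23\le\tfrac13+0.08+8\delta+32T^3\delta.$$

Thus $T^3\ge1/(160\delta)$, and (6) yields

$$\log\mathsf Q(\mathcal F,\rho)\ge c\,\Gamma(\Omega)-C. \tag{10}$$

### A.4 Proof of Theorem 1

*Step 1: validity.* Let $f_w$ be $w^\top\Phi$ clipped to $[-1,1]$. Then

$$\Psi_j(w)\le P_{I_j}f_w-P_Zf_w\le\Delta(\mathcal M).$$

Hence $\widehat U\le\Delta(\mathcal M)+8\epsilon$.

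Since $\mathcal F=-\mathcal F$, we can choose $s$ and $f$, independently of the features, with $P_sf-P_Zf\ge\Delta(\mathcal F)-\epsilon$. Let $I_j$ contain $s$. By Assumption 2,

$$P_{I_j}f-P_Zf\ge\Delta(\mathcal F)-2\epsilon.$$

Take $a$ from Lemma 8, and let $G(z)=\operatorname{Re}\mathbb E[a(\zeta)e^{i\zeta^\top\tilde z}]$. Following the random-feature idea of Rahimi & Recht (2007), choose $w$ so that

$$w^\top\Phi(z)=\frac1D\sum_l\operatorname{Re}\{a(\zeta_l)e^{i\zeta_l^\top\tilde z}\},\qquad \|w\|^2=\frac1D\sum_l|a(\zeta_l)|^2.$$

Then $\mathbb E\|w\|^2\le B^2$, and $\mathbb E|w^\top\Phi(z)-G(z)|\le B/\sqrt D$ for each $z$. By Markov's inequality, with probability at least $7/8$,

$$\|w\|\le4B\qquad\text{and}\qquad(P_{I_j}+P_Z)|w^\top\Phi-G|\le\epsilon.$$

Since $|f|\le1$ and $|G-f|\le\epsilon$, this event implies $\Psi_j(w)\ge\Delta(\mathcal F)-5\epsilon$. Optimization and evaluation lose at most $2\epsilon$ more, so $\widehat U\ge\Delta(\mathcal F)$.

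*Step 2: cost.* A supergradient of $\Psi_j$ is

$$P_{I_j}[\Phi\,1\{w^\top\Phi<1\}]-P_Z[\Phi\,1\{w^\top\Phi>-1\}],$$

and its norm is at most two. Suppose each supergradient is known with Euclidean error $\eta\le1$. By the standard regret bound for projected ascent, the average of $K$ iterates is within $CB/\sqrt K+8B\eta$ of the maximum. It therefore suffices to take $K=O(B^2/\epsilon^2)$ and $\eta=\epsilon/(16B)$.

Since $\mathbb P(S\in I_j)\ge c_S/J$, all gradients and values can be obtained from $(B/\rho)^{O(1)}$ queries with error $(B/\rho)^{-O(1)}$. By Hoeffding's inequality, fresh samples of polynomial size answer all these queries with probability at least $7/8$. Evaluating one feature takes $O(d)$ operations. The upper bounds follow from $B/\rho\le e^{C\kappa_d}$.

*Step 3: lower bound.* We claim that

$$\log\mathsf Q\ge c\,\Gamma(\omega)-C. \tag{11}$$

For $\mathcal H_{m,\beta}$, take $k=m$ and $\Omega=c\,\omega$ with $c$ small. The requirement $\Omega\ge eC_1k$ holds for $\rho\le\rho_0$. By (4), (7) and Lemma 9(i), every good choice has $\Delta(\mathcal F)>\rho$. Thus (10) gives (11).

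For $\mathcal N_{m,\sigma}$, we have $\omega\le\omega_0+\omega_1$. By subadditivity, it suffices to prove (11) for $\omega_0$ and $\omega_1$ separately.

For $\omega_1$, take $k=1$ and $\Omega=c\,\omega_1$ with $c$ small. Then $\Omega\ge eC_1$ for $\rho\le\rho_0$. Every good choice satisfies

$$\nu\varphi-\mu\varphi\ge0.49,\qquad \nu\le(200/c_1)\mu,\qquad \int(Vz)^2\,d\mu\le1/p. \tag{12}$$

Lemma 9(ii), with $K=200/c_1$, gives $\Delta(\mathcal F)\ge\frac12c_K\exp(-2\sigma^2\Omega^2/c_1^2)>\rho$. Hence (10) applies.

For $\omega_0$, fix a sufficiently small absolute constant $c_3$. If $\sigma^2>c_3$, then $\omega_0\le1/c_3$ and there is nothing to prove. Otherwise, take

$$k=\max\{1,\lfloor c_3m_\sigma\rfloor\},\qquad \Omega=\frac{c_2\sqrt k}{10\sigma}. \tag{13}$$

Then $c_3m_\sigma/2\le k\le\min\{m_\sigma,c_3\sigma^{-2}\}$. It follows that $\Omega\ge c\,\omega_0$ and $\Omega/k\ge c_2/(10\sqrt{c_3})\ge eC_1$. By (7), $h\ge10\sigma\sqrt k$, so Lemma 9(i) and (10) apply.

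This proves (11). Lemma 9(iii) gives $\log\mathsf Q\ge\log(1/\rho)-C$. Averaging the two bounds and decreasing $\rho_0$ completes the proof. □

### A.5 Proof of Theorem 2

*Upper bound.* In the wide case, Algorithm 1 uses $(e^{1/\sigma^2}/\rho)^{O(1)}$ samples. This suffices because $\sigma^{-2}\le\min\{m,\omega\}$.

Otherwise, by Lemma 7 and (5), every head is within $\epsilon$ of a superposition of the functions $e^{i\xi^\top z}$ with $\|\xi\|\le R_m$. The total weight of the superposition is at most

$$B':=A(2eR_m/m)^{m/2}.$$

Both $B'$ and $R_m$ are at most $e^{C\kappa_m}$.

Linear functions of norm at most $R_m$ have Rademacher complexity at most $R_m/\sqrt n$ on the unit ball. By symmetrization and contraction (Ledoux & Talagrand, 1991), the empirical means of $1_{I_j}(S)e^{i\xi^\top Z}$ therefore have expected uniform error at most $C(1+R_m)/\sqrt n$ for each $j$. Consequently, $(B'R_m/\rho)^{O(1)}$ samples estimate all differences $P_{I_j}f-P_Zf$ within $5\epsilon$, with probability at least $2/3$.

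By Assumption 2, the supremum of these estimates is within $6\epsilon\le\rho/2$ of $\Delta(\mathcal F)$. Adding $\rho/2$ gives a certificate.

*Lower bound.* Let $k\le m$ and $h\le1/20$. The ball $\mathbb B^k$ contains a $5h$-separated set of $M\ge(5h)^{-k}$ points. Let $\mu$ be uniform on this set, and let $\nu$ be the empirical law of $M'=\lfloor M/4\rfloor$ independent draws from $\mu$. Lemma 9(i) applies with $\mathcal Y$ equal to the support of $\nu$.

A sample of size $n$ from the random law $P[\mu,\nu]$ can be coupled with a sample from $P[\mu,\mu]$ so that they agree unless one of the $M'$ draws is selected twice. This has probability at most $n^2/(2M')$. Hence, whenever these laws have $\Delta(\mathcal F)>\rho$,

$$\log\mathsf N\ge\frac k2\log\frac1{5h}-C.$$

For $\mathcal H_{m,\beta}$, take $k=m$ and $h=C\rho^{1/\beta}$, which gives the claim.

For $\mathcal N_{m,\sigma}$, considering $m\le\sigma^{-2}$ and the wide case separately gives

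$$\kappa_m\le C\Big\{\log\frac1\rho+m_\sigma\log\Big(1+\frac1{\sigma\sqrt{m_\sigma}}\Big)\Big\}.$$

Lemma 9(iii) accounts for the first term. The second is bounded if $\sigma^2>c_3$. Otherwise, take $k$ from (13) and $h=10\sigma\sqrt k$. Then $k\ge c_3m_\sigma/2$ and

$$\frac1{5h}\ge\max\Big\{4,\frac1{50\sigma\sqrt{m_\sigma}}\Big\},$$

which accounts for the second term. □

### A.6 Proof of Theorem 3

For $v\in\mathcal V_{\rm R}$, the function $v-1$ agrees on $\mathbb B^d$ with a member of $\mathcal H_{1,1}$. Theorems 1 and 2 give the upper bounds, since $\log(1/\rho)\le\Gamma(1/\rho)$. Lemma 9(iii) gives the lower bound on $\mathsf N$.

For the lower bound on $\mathsf Q$, use the hidden lattice with $k=1$ and

$$\Omega=a\min\{\rho^{-2/3},\ d^{1/4}\rho^{-1/2}\},$$

where $a$ is a small constant. Then $\Omega\ge eC_1$ for $\rho\le\rho_0$. By (12) and Lemma 9(ii), every good choice has $\Delta(\mathcal V_{\rm R})\ge c\sqrt p/\Omega^2$.

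If $p=d$, this is at least $ca^{-2}\rho$. Otherwise $p\ge\Omega/(2eC_1)$, and it is at least $ca^{-3/2}\rho$. Both exceed $\rho$ for small $a$, so (10) applies.

With $x=\rho^{-2/3}/d$, we have $\Omega/d=a\min\{x,x^{3/4}\}$. Therefore $\Gamma(\Omega)\ge c\,\Gamma(\rho^{-2/3})$. Since $\Gamma(\rho^{-2/3})\ge\frac23\log(1/\rho)$, decreasing $\rho_0$ absorbs the additive constant in (10). □

### A.7 Proof of Theorem 4

Given a CLWE sample $(X,Y)$, discard it if $\|X\|>\sqrt p$. This has probability at most $1/(2\pi)$, and the probability tends to zero with $p$. Otherwise, set $Z=X/\sqrt p\in\mathbb B^p\subset\mathbb B^d$, and draw $S\in[0,1]$ from the density

$$1+\tfrac14(2s-1)\cos(2\pi Y).$$

If $Y$ is uniform and independent of $X$, then $S$ is uniform and independent of $Z$.

In the other case, let $\mu$ be the law of $Z$, and put $\varphi(z)=\cos(4\pi p\,\theta^\top z)$ and $a=e^{-\pi/4}/4$. With respect to $\mu\otimes\mathrm{Leb}$, the pair $(Z,S)$ has density $1+a(2s-1)\varphi(z)$. Thus $S$ has density at least $3/4$, and

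$$\frac{d}{ds}P_sf=\frac{2a\operatorname{Cov}_\mu(f,\varphi)}{\{1+a(2s-1)\mu\varphi\}^2}.$$

For $|f|\le1$, this is at most $8/9$ in absolute value. Assumptions 1–2 therefore hold.

Before samples are discarded, the argument of the cosine has law $N(0,8\pi p)$. Hence $\operatorname{Var}_\mu(\varphi)\to1/2$, and $P_1\varphi-P_0\varphi\ge c$ for $p\ge C$. Moreover, $P_0,P_1\le\frac53\mu$, and rotational symmetry gives $\int(\theta^\top z)^2d\mu\le1/p$.

Apply Lemma 9(ii) to $P_0$ and $P_1$, and use $\Delta(\mathcal F)\ge\frac12\mathrm{IPM}_{\mathcal F}(P_0,P_1)$. For the three classes, $\Delta(\mathcal F)$ is at least

$$c\,p^{-\beta},\qquad c\,e^{-8\pi^2\sigma^2p^2},\qquad c\,p^{-3/2},$$

respectively. Each exceeds $\rho$ when $p\le c\,\omega_1$ and $\rho\le\rho_0$. The event $\{\widehat U\le\rho\}$ therefore decides $\mathrm{CLWE}_p$. □

### A.8 Proof of Theorem 5

*Upper bound.* Run Algorithm 1 for $\mathcal N_{m,\sigma}$ a sufficiently large constant number of times. If the median output is at most $\rho$, return the kernel $Z'=Z+\sigma W$. Otherwise decline. By (1), this is a repair.

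If $\log(1/\rho)\le m_\sigma$, then $\omega\le\sqrt2\,\omega_0$ and $\log(1/\rho)\le\min\{d,\omega_0\}$. Hence $\kappa_d\le C\,\Gamma(\omega_0)$.

*Lower bound.* We may assume $\sigma^2\le c_3$ and $\rho\le1/20$. Use the hidden lattice with the parameters (13), and let $f=1_{E^+}\in\mathcal M_m$.

Run the repair on exact answers for $P[\mu,\mu]$. With probability at least $0.9$, it returns a kernel satisfying the distortion bound. This kernel is independent of $(V,t,u)$. Fix it, and let $\mathbb E_0$ denote expectation for the resulting law of $(Z,S,Z')$. Define

$$a_0:=\mathbb E_0f(Z'),\qquad a_1:=\alpha^{-1}\mathbb E_0\big[1_E(Z)\{1-f(Z')\}\big].$$

By (8), the mean of $a_0$ over $(V,t,u)$ is at most $1/50$. If $Z\in E$ and $Z'\notin E^+$, then $\|V(Z'-Z)\|>h\ge10\sigma\sqrt k$. Also, $\mathbb E_0\|V(Z'-Z)\|^2\le k\sigma^2$. Averaging first over $u$ and then applying Markov's inequality shows that the mean of $a_1$ is at most $1/100$. Consequently,

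$$\mathbb P(a_0+2a_1\ge1/5)\le1/5.$$

Suppose that $a_0+2a_1<1/5$ and $\mu(E)\ge\alpha/2$. If the same kernel is applied under $P[\mu,\nu]$, then

$$\int_0^1\big|\mathbb E[f(Z')\mid S=s]-s\big|\,ds\le a_0+2a_1<\frac15.$$

Every constant is at $L_1$ distance at least $1/4$ from the function $s\mapsto s$. The supIPM of $Z'$ over $\mathcal M_m$ therefore exceeds $1/4-1/5\ge\rho$.

A repair returns such an unfair kernel with probability at most $0.1$. Lemma 10 now gives

$$0.9\le0.1+0.2+4\delta+32T^3\delta.$$

Thus $T^3\ge1/(60\delta)$. The result follows from (6) and $\Omega\ge c\,\omega_0$. □
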